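# A Scalar Comparison Proof of Positive Transverse Response in Quadratic Population Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a two-layer population of centered quadratic neurons on $S^4$, trained on a dominant target with an infinitesimal transverse component. For a compact moment-matched initialization, Calvo (2026) showed that the dominant capacity grows, that the transverse coupling is positive, and that the weak residual tends to zero without changing sign. That proof relies on interval enclosures of trajectories and on interval quadrature. We prove the same theorem by hand. Up to a small remainder, each neuron contributes to the residual barrier through an increasing function of its integrated output weight. This weight lies above a parabola that does not depend on the hidden weight. Substituting the parabola reduces the barrier to a moment calculation. The bound on the limiting exposure and the extension to small finite mixing are also recovered.

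## 1 Introduction

A network that learns one target also changes its tangent kernel in other directions. The resulting coupling may help it fit a weak second target, but could also drive the weak residual past zero. Calvo (2026) proved that, in a specific quadratic model, the coupling helps and the linearized residual never overshoots. Our contribution is a simpler proof of that theorem under the same hypotheses.

The main difficulty is the positivity of a scalar barrier. Individual neurons can contribute negatively to it. The original proof therefore encloses the trajectories of eight signed atoms over 140 angular cells and 400 time steps, and treats early and late times separately. A further computation with 512 quadrature panels locates the limiting exposure.

We use a single one-sided comparison. In a suitable clock, the integrated output weight $\xi$ of every neuron satisfies

$$\xi_t\ \ge\ a_0t-\tfrac58t^2,$$

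where $a_0$ is its initial output weight. The main part of its barrier contribution is increasing in $\xi$, so we may replace $\xi$ by the right side. The average over hidden weights then involves only their second and fourth moments.

Section 2 sets up the model and proves the comparison. Section 3 states the theorem, and Sections 4–6 prove it. No result of the original paper is assumed. Sections 7 and 8 discuss scope and attribution, and Appendix A records the arithmetic.

## 2 Model and initialization

Inputs $x$ are uniform on $S^4$. A population of particles $(a,w)\in\mathbb R\times\mathbb R^5$ computes $x^\top\overline Mx$, where

$$\overline M=\mathbb E\big[a\,(ww^\top-\tfrac15|w|^2\,\mathrm{Id})\big].$$

Fix a unit vector $u$, and put $A=uu^\top-\frac15\mathrm{Id}$ and $L=\operatorname{tr}A^2=4/5$. A *transverse probe* is a symmetric matrix $B$ with $Bu=0$, $\operatorname{tr}B=0$ and $\operatorname{tr}B^2=L$. For the teacher $A+\varepsilon B$, the residual is $R=\overline M-A-\varepsilon B$. In quadratic time $\sigma$, a constant multiple of training time, gradient flow on the squared loss is

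$$\dot a=-w^\top Rw,\qquad \dot w=-2aRw.\tag{1}$$

Initially $a_0$ and $w_0$ are independent, $a_0$ is symmetric, and $w_0$ is isotropic. Their magnitudes have the two-point laws

$$\Pr\big(a_0^2=3\pm\sqrt6\big)=\tfrac12\mp\tfrac1{\sqrt6},\qquad \Pr\Big(|w_0|^2=\tfrac{7\pm\sqrt{14}}5\Big)=\tfrac12\mp\tfrac1{\sqrt{14}}.$$

Equation (1) is a polynomial ODE on the continuous functions over this compact support. Its solutions are therefore unique and depend smoothly on $\varepsilon$ on compact intervals of existence.

Write $h=(w\cdot u)^2$, $y=|w_\perp|^2/4$ and $q=h-y$, so that $|w|^2=h+4y$. The laws of $a_0$ and $w_0$ have the moments of $N(0,1)$ and $N(0,\mathrm{Id}/5)$ through degree six. In particular,

$$\mathbb E(a_0^2,a_0^4,a_0^6)=(1,3,15),\qquad \mathbb Eh_0=\mathbb Ey_0=\tfrac15,$$
$$\mathbb E(h_0^2,h_0y_0,y_0^2)=\tfrac1{25}\big(3,1,\tfrac32\big),\qquad \mathbb E(h_0^3,h_0^2y_0)=\tfrac1{125}(15,3).\tag{2}$$

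On the support, $0.74<|a_0|<2.34$, $|w_0|^2<2.15<4a_0^2$ and $y_0<0.54$.

For $\varepsilon=0$, axial symmetry gives $R=\Delta A$. Put $g=-\Delta$. The *exposure* is $\lambda=\int_0^\sigma g$. We use the clock $t=L\lambda$, write primes for $t$-derivatives, and set $T=8/25$, which corresponds to $\lambda=2/5$. The characteristic equations are

$$a'=q,\qquad h'=4ah,\qquad y'=-ay,\qquad g=1-\mathbb E[aq].\tag{3}$$

Conversely, a solution of (3) gives the unperturbed flow (1) through the time change $\dot t=Lg(t)$.

The quantity $I=a^2-\frac12|w|^2$ is conserved. Set $\xi_t=\int_0^ta$, and for real $x$ define

$$h(x)=h_0e^{4x},\qquad y(x)=y_0e^{-x},\qquad \alpha(x)=I+\tfrac12h(x)+2y(x).$$

Then $h_t=h(\xi_t)$, $y_t=y(\xi_t)$ and $a_t^2=\alpha(\xi_t)$. Our comparison curve is

$$\ell_t=a_0t-\tfrac58t^2 .$$

**Lemma 1 (Characteristic bounds).** *Every characteristic exists on $[0,T]$ and has the following properties there.*

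(a) *$|\xi|<3/2$, $|a|\le5e^{|\xi|}$, and $a$ has the sign of $a_0$.*

(b) *$y\le5/4$ and $\xi\ge\ell\ge-0.82$.*

(c) *If $a_0>0$, then $y\le y_0$, $ay\le5y_0$, $a\ge1/2$ and $0\le\ell\le\xi\le\frac65ta$.*

(d) *If $a_0<0$, then $\alpha(x)\ge y(x)-\frac25h(x)$ for $\ell_T\le x\le0$.*

*Proof.* (a) The invariant gives

$$a^2\le a_0^2+\tfrac12|w_0|^2(e^{4|\xi|}-1)\le1.1\,(4+e^{4|\xi|}).$$

Hence $v=2e^{-2|\xi|}$ satisfies $|v'|\le4\sqrt{1.1}\sqrt{1+v^2}$, and

$$\operatorname{arsinh}v\ge\operatorname{arsinh}2-4\sqrt{1.1}\,T>1.443-1.343=0.1 .$$

Thus $e^{2|\xi|}<20$. This gives existence, $|\xi|<3/2$, and $a^2e^{-2|\xi|}\le1.1\cdot20.2<25$. Whenever $|a|\le|a_0|$, the invariant gives $|a'|\le|w|^2\le|w_0|^2<2.15$. Since $2.15\,T<0.74$, the weight $a$ cannot reach zero.

(b) As long as $y\le5/4$, we have $\xi''=h-y\ge-5/4$, so $\xi\ge\ell\ge-0.82$. Then $y\le0.54e^{0.82}<5/4$, so the condition persists up to $T$.

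(c) Here $\xi\ge0$, so $y\le y_0$, and $ay\le5y_0$ by (a). Since $a'\ge-0.54$, we have $a\ge0.74-0.54T>1/2$ and $\xi\le t(a+0.27t)\le\frac65ta$. Also $\ell\ge t(0.74-0.2)\ge0$.

(d) If $a_0^2=3+\sqrt6$, then $I>0$ and the claim is immediate. Otherwise $|x|\le0.75T+\frac58T^2=0.304$, so $h_0\le3.6\,h(x)$ and $y_0\le y(x)$. Since $|w_0|^2<4a_0^2$,

$$I\ge-\tfrac14|w_0|^2=-\tfrac14h_0-y_0\ge-0.9\,h(x)-y(x).\qquad\square$$

## 3 Main results

For traceless symmetric $X$ and $Y$, the tangent kernel is

$$\Gamma(X,Y)=\mathbb E\big[(w^\top Xw)(w^\top Yw)+4a^2w^\top XYw\big].$$

Equation (1) gives

$$\tfrac{d}{d\sigma}\operatorname{tr}(RX)=-\Gamma(R,X).\tag{4}$$

Let $\beta_1=\operatorname{tr}(RA)/L$, $\beta_2=\operatorname{tr}(RB)/L$ and $\chi_\varepsilon=\Gamma(A,B)$. At $\varepsilon=0$, define the two capacities, the linearized coupling, the weak residual and the residual ratio by

$$\kappa_A=\Gamma(A,A),\quad\kappa_\perp=\Gamma(B,B),\quad c=\partial_\varepsilon\chi_\varepsilon,\quad z=\partial_\varepsilon\beta_2,\quad r=z/\Delta .$$

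Initially $z=\Delta=-1$. At exposures that training does not reach, $\kappa_A$ and the kernel $M$ below are defined by the characteristics (3).

**Theorem 1 (Calvo, 2026).** *For the initialization of Section 2 and every transverse probe $B$, the following hold.*

1. *Capacity.* The function $\kappa_A$ is strictly increasing on $0\le\lambda\le2/5$.
2. *Freeze.* As $\sigma\to\infty$, the exposure increases to a limit $\lambda_*<2/5$, which it never attains, and $\Delta\uparrow0$.
3. *Coupling.* One has $c(\lambda)=\int_0^\lambda M(\lambda,\mu)\,r(\mu)\,d\mu$. The kernel $M$ does not depend on $B$, is nonnegative for $0\le\mu\le\lambda\le2/5$, and is positive there when $\lambda>0$.
4. *No-hit.* On $(0,\lambda_*)$ one has $r'>0$, $r>1$ and $z<\Delta<0$. As $\sigma\to\infty$, $z$ increases to zero exponentially fast.

Corollary 1 in Section 6.1 gives the extension to small finite mixing.

## 4 Capacity growth

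Put $\phi=(aq)'=q^2+a^2(4h+y)$. Then $\kappa_A=L^2\,\mathbb E\phi$ and $g'=-\mathbb E\phi$. Two differentiations along (3) give

$$\phi''=4q^2(4h+y)+a^2(176h^2-87hy+11y^2)+a^4(64h+y).\tag{5}$$

This is positive because $87^2<4\cdot176\cdot11$. The initial value of $\phi'$ is odd in $a_0$ and so has mean zero. Part 1 of Theorem 1 follows.

**Lemma 2 (Freeze).** *The function $g$ has a unique zero $t_*$ in $[0,T]$, and $0<t_*<T$.*

*Proof.* Since $g(0)=1$ and $g'<0$, it suffices to show $\mathbb E[a_Tq_T]>1$. We condition on three events.

On $a_0^2=3-\sqrt6$, which has probability above $0.9$, the conditional mean of $\phi$ increases by (5) and sign symmetry. By (2) it starts at $\frac1{10}+a_0^2>0.65$. The conditional mean of $a_Tq_T$ therefore exceeds $0.65\,T>0.2$.

On $a_0=-(3+\sqrt6)^{1/2}$, the conditional mean of $aq$ starts at zero and increases.

The event $a_0=(3+\sqrt6)^{1/2}>2.33$ has probability above $0.0458$. Here $\xi_t\ge a_0t-\frac12y_0t^2\ge2.24\,t$, so $\xi''\ge h_0e^{8.96t}-y_0$. Integrating once and twice, and using $e^{8.96T}>17.5$, gives

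$$a_T\ge2.1+1.8\,h_0,\qquad 4\xi_T\ge2.98+\tfrac23h_0-\tfrac14y_0 .$$

Weight the law of $w_0$ by $h_0$ or by $h_0^2$. By (2), the mean of $(h_0,y_0)$ becomes $(\frac35,\frac15)$ or $(1,\frac15)$, respectively. Since $h_T=h_0e^{4\xi_T}$, Jensen's inequality gives the conditional bounds

$$\mathbb Eh_T\ge\tfrac15e^{3.33}>5.5,\qquad \mathbb E[h_0h_T]\ge\tfrac3{25}e^{3.59}>4.3 .$$

Lemma 1(c) gives $\mathbb E[a_Ty_T]\le1$ on this event. The conditional mean of $a_Tq_T$ thus exceeds $2.1\cdot5.5+1.8\cdot4.3-1>18$.

In total, $\mathbb E[a_Tq_T]>0.9\cdot0.2+0.0458\cdot18>1$. $\square$

Since $g$ is smooth, the solution of $\dot t=Lg(t)$ increases to the equilibrium $t_*$ without reaching it. This proves part 2, with $\lambda_*=t_*/L$.

## 5 Transverse response

Define

$$\psi=\tfrac53y^2+5a^2y,\qquad D=y(h-2y-a^2),\qquad S=a^2+|w|^2 .$$

For a continuous forcing $r$, put

$$\theta_t=\int_0^tar,\qquad n_t=a_t\int_0^t\frac{y\theta}{a^2}.\tag{6}$$

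Lemma 1(a) permits the division by $a$. Since $a''=(4h+y)a$, differentiation gives

$$an'-qn=y\theta,\qquad n''=(4h+y)n+y(r-\theta),\qquad n_0=n_0'=0.\tag{7}$$

**Lemma 3 (Response formula).** *For every transverse probe, $\kappa_\perp=L^2\,\mathbb E\psi$, and on $[0,t_*)$*

$$z'=r\,\mathbb E\psi+\frac c{L^2},\qquad \frac c{L^2}=\mathbb E\big[5\theta D+\tfrac53S\,yn\big].\tag{8}$$

*Proof.* Put $\hat A=A/L$ and $\hat B=B/L$. Then $\hat A\hat B=\hat B\hat A=-\hat B/4$ and $\operatorname{tr}\hat B^2=5/4$. Along the base flow, the direction $e=w_\perp/|w_\perp|$ is constant. It is uniform on the unit sphere of $u^\perp$ and independent of $(a,w\cdot u,y)$, so

$$\mathbb E[ee^\top]=\tfrac14\mathrm{Id}_{u^\perp},\qquad \mathbb E[(e^\top Be)\,ee^\top]=\tfrac1{12}B.$$

Thus $w^\top\hat Bw=\nu y$, where $\nu=4e^\top\hat Be$ has mean zero and variance $5/3$. The average of $w^\top\hat B^2w$ over $e$ is $5y/4$. This gives the formula for $\kappa_\perp$.

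Write $\delta=\partial_\varepsilon|_{\varepsilon=0}$, taken at fixed $\sigma$. We seek the solution of the linearization of (1) in the form $\delta R=zB$. In the base clock $t$, the particle equations are

$$\delta a'=2w^\top\hat A\,\delta w+r\,w^\top\hat Bw,\qquad \delta w'=2\,\delta a\,\hat Aw+2a\hat A\,\delta w+2ar\hat Bw .$$

By (7), their solution with zero initial data is

$$\delta a=\nu n',\qquad\delta w=2\nu n\hat Aw+2\theta\hat Bw .$$

Averaging over $e$ shows that $\delta\overline M$ is a multiple of $B$, with coefficient

$$z+1=\delta\,\mathbb E[a\,w^\top\hat Bw]=\mathbb E\big[\tfrac53(yn)'+5ay\theta\big].$$

The ansatz therefore closes as a linear Volterra equation for $z$, and uniqueness identifies its solution with the linearized flow. From (3) and (7),

$$(yn)''=y\,(Sn+yr-3y\theta),\qquad(ay\theta)'=y\big((q-a^2)\theta+a^2r\big).$$

Hence $z'=r\,\mathbb E\psi+\mathbb E[5\theta D+\frac53S\,yn]$. Finally, linearizing (4) with $X=B$ gives $L^2z'=\kappa_\perp r+c$, which identifies $c$. $\square$

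Inserting (6) into (8) gives $c/L^2=\int_0^tm(t,s)r(s)\,ds$, where

$$m(t,s)=5\,\mathbb E[a_sD_t]+\tfrac53\,\mathbb E\Big[S_ty_t\,a_ta_s\int_s^t\frac y{a^2}\Big].\tag{9}$$

In the exposure clock, $M(\lambda,\mu)=L^3m(L\lambda,L\mu)$. The next lemma therefore proves part 3.

**Lemma 4 (Positive kernel).** *There is $k>0$ such that $m(t,s)\ge kt$ for $0\le s\le t\le T$.*

*Proof.* The second term of (9) is nonnegative because $a$ keeps its sign. For the first, (3) gives

$$D'=ay\,(h+6y+a^2),\qquad (aD)'=y\big[(h-y)(h-2y)+7a^2y+a^4\big].$$

The product $(h-y)(h-2y)$ is at least $-y^2/4$, and it can be negative only if $h<2y$. In that case Lemma 1(c) or (d) gives $a^2\ge y/5$. The bracket is therefore always positive. Sign symmetry gives $\mathbb E[a_0D_0]=0$, so

$$\mathbb E[a_sD_t]=\int_0^s\mathbb E[(aD)'_v]\,dv+\int_s^t\mathbb E[a_sD'_v]\,dv .$$

Both integrands are continuous and positive on compact domains. $\square$

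## 6 Linearized residual dynamics

The barrier is

$$H(t)=\mathbb E[\phi-\psi]-\int_0^tm(t,s)\,ds .$$

It equals $H_1/L^2$ in the notation of Calvo (2026). The integral is the response to the forcing $r\equiv1$, for which $\theta=\xi$. Write $N=a\int_0^ty\xi/a^2\ge0$ for the corresponding $n$. Then

$$H=\mathbb E[\phi-\psi-5\xi D]-\tfrac53\,\mathbb E[S\,yN].\tag{10}$$

Eliminating $a^2$ by the invariant gives $\phi-\psi-5\xi D=f(\xi)$, where

$$f(x)=3h^2+\big(4-\tfrac52x\big)hy-\big(\tfrac{26}3-20x\big)y^2+I\big[4h-(4-5x)y\big].\tag{11}$$

In (11) and in the next proof, $h$, $y$ and $\alpha$ are evaluated at $x$.

**Lemma 5 (Scalar comparison).** *Every characteristic satisfies $f(\xi_t)\ge f(\ell_t)$ on $[0,T]$.*

*Proof.* Differentiating (11) and substituting $I=\alpha-\frac12h-2y$ gives

$$\frac{df}{dx}=Q+\alpha(16h+9y)-5xy\,(h+6y+\alpha),\qquad Q=16h^2-27hy+\tfrac{58}3y^2 .$$

We show that this is nonnegative on $[\ell_t,\xi_t]$.

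If $a_0<0$, then $x\le0$ and $\alpha\ge y-\frac25h$ by Lemma 1(d). The term containing $x$ is nonnegative, so

$$\frac{df}{dx}\ge Q+\big(y-\tfrac25h\big)(16h+9y)=\tfrac{48}5h^2-\tfrac{73}5hy+\tfrac{85}3y^2\ge0 .$$

If $a_0>0$, then $x=\xi_s$ for some $s\le t$. Lemma 1 gives $0\le x<\frac32$, $\alpha\ge\frac14$, $\alpha\ge6x^2$ and $y\le e^{-x}$. Consequently $5xy\le4\le16\alpha$ and $x+y<\frac95$. Using $Q\ge\frac{15}2y^2$ and $\frac{15}2-30x\ge-30x^2$, we obtain

$$\frac{df}{dx}\ge\big(\tfrac{15}2-30x\big)y^2+(9-5x)\alpha y\ge6x^2y\,(9-5x-5y)\ge0.\qquad\square$$

**Lemma 6 (Average on the comparison curve).** *$\mathbb Ef(\ell_t)\ge15t^2$ on $[0,T]$.*

*Proof.* The curve $\ell$ does not depend on $w_0$, so (2) gives

$$25\,\mathbb Ef(\ell_t)=\mathbb E\big[U(\ell_t)+(5a_0^2-\tfrac72)V(\ell_t)\big],$$
$$U(x)=9e^{8x}+\big(4-\tfrac52x\big)e^{3x}-(13-30x)e^{-2x},\qquad V(x)=4e^{4x}-(4-5x)e^{-x}.$$

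Put $\eta=\frac58t^2\le0.064$ and expand about $-\eta$. Odd powers of $a_0$ have mean zero, so

$$25\,\mathbb Ef(\ell_t)=\sum_{j\ge0}\frac{t^{2j}}{(2j)!}\Big[p_jU^{(2j)}(-\eta)+\omega_jV^{(2j)}(-\eta)\Big].$$

Here $p_j=\mathbb Ea_0^{2j}$ and $\omega_j=5p_{j+1}-\frac72p_j$. Every $\omega_j$ is positive, because $p_{j+1}\ge p_1p_j=p_j$. Linear bounds on the exponentials, written out in Appendix A, give the following table.

| $j$ | $p_j$ | $\omega_j$ | $U^{(2j)}(-\eta)\ge$ | $V^{(2j)}(-\eta)\ge$ |
|---|---|---|---|---|
| $0$ | $1$ | $3/2$ | $-150\eta$ | $-26\eta$ |
| $1$ | $1$ | $23/2$ | $425-5200\eta$ | $50-280\eta$ |
| $2$ | $3$ | $129/2$ | $16000$ | $700$ |
| $\ge3$ | $>0$ | $>0$ | $0$ | $0$ |

The sum is therefore at least

$$-189\eta+(500-4210\eta)t^2+3881t^4\ \ge\ 381t^2\ \ge\ 25\cdot15t^2.\qquad\square$$

**Lemma 7 (Barrier).** *$H(t)\ge\frac53t^2$ on $[0,t_*]$.*

*Proof.* We first show that $yN\le2t^2$. If $a_0>0$, Lemma 1(c) gives $ay\le5y_0$ and $\xi_s/a_s^2\le\frac{12}5s$. Hence $yN\le6y_0^2t^2\le2t^2$.

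If $a_0<0$, Lemma 1(b) gives $4h+y\le4h_0+\frac54<10$ and $y(1-\xi)<2.4$. By (7), $N''\le10N+2.4$. The function $1.2(t^2+t^4)$ satisfies the reverse inequality on $[0,T]$ and has the same initial data, so it dominates $N$. Thus $yN\le1.5(t^2+t^4)\le2t^2$.

Next, $\mathbb ES_0=2$ and $(\mathbb ES)'=6\,\mathbb E[aq]\le6$ on $[0,t_*]$, so $\mathbb ES\le4$ there. Equation (10) and Lemmas 5 and 6 now give

$$H\ge15t^2-\tfrac53\cdot4\cdot2t^2=\tfrac53t^2.\qquad\square$$

*Proof of Theorem 1, part 4.* Substituting $z=-gr$ and $g'=-\mathbb E\phi$ into (8) gives

$$gr'=Hr+\int_0^tm(t,s)\big(r(t)-r(s)\big)\,ds .$$

Since $r(0)=1$, this can be written as

$$g(t)r'(t)=H(t)+\int_0^t\Big[H(t)+\int_0^vm(t,s)\,ds\Big]r'(v)\,dv .$$

On each compact subinterval of $[0,t_*)$ we have $0<g\le1$. Division by $g$ gives a Volterra equation for $r'$ whose kernel and forcing are continuous and nonnegative, by Lemmas 4 and 7. Every term of its Neumann series is nonnegative, so

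$$r'\ge H/g\ge\tfrac53t^2,\qquad r\ge1+\tfrac59t^3 .$$

In particular, $z=r\Delta<\Delta<0$ on $(0,t_*)$.

Lemma 4 now gives $c\ge0$. By (8), $\dot z=Lgz'\ge L\,|z|\,\mathbb E\psi$. The continuous function $\mathbb E\psi$ has a positive minimum on $[0,T]$, so $z$ increases to zero exponentially in $\sigma$. $\square$

### 6.1 Finite perturbations before freeze

In an orthonormal basis beginning with $u$, the block probe is $\operatorname{diag}(0,1,1,-1,-1)/\sqrt5$ and the Gram–Schmidt probe is $\operatorname{diag}(0,3,-1,-1,-1)/\sqrt{15}$. We label the perturbed flow at time $\sigma$ by the unperturbed exposure $\lambda(\sigma)$.

**Corollary 1 (Small finite mixing).** *Fix either probe and $0<\Lambda<\lambda_*$. There is $C>0$ such that, for all sufficiently small $\varepsilon>0$, the residual $\beta_2$ is negative and strictly increasing on $[0,\Lambda]$, and $\chi_\varepsilon\ge C\varepsilon\lambda^2$ there.*

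*Proof.* The residual is invariant under orthogonal maps that preserve the three eigenspaces of $B$. Since it is traceless, $R=\beta_1A+\beta_2B$.

The coupling $\chi_\varepsilon=\mathbb E[(w^\top Aw-\frac45a^2)\,w^\top Bw]$ is smooth in $(\varepsilon,t)$. By axial symmetry it vanishes when $\varepsilon=0$ or $t=0$. Its initial time derivative vanishes by sign symmetry. Taylor's formula therefore gives $\chi_\varepsilon=\varepsilon t^2F(\varepsilon,t)$ with $F$ continuous. By Lemma 4 and $r\ge1$, we have $F(0,t)=c/t^2\ge L^2k$. Compactness gives the bound on $\chi_\varepsilon$.

As $\varepsilon\to0$, $\beta_1\to\Delta<0$ and $\beta_2/\varepsilon\to z<0$ uniformly on $[0,\Lambda]$. For small $\varepsilon>0$ and $0<\lambda\le\Lambda$, equation (4) then gives $L\dot\beta_2=-\chi_\varepsilon\beta_1-\Gamma(B,B)\beta_2>0$. $\square$

## 7 Limitations

As in the original theorem, the dimension and the initial law are fixed. The threshold for $\varepsilon$ in Corollary 1 depends on $\Lambda$, and we do not address uniformity as $\Lambda\uparrow\lambda_*$.

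Our intermediate estimates are not sharp. Calvo's certificates give larger lower bounds for the barrier at small and at large exposures, and they extend to $\lambda=2/5$. Lemma 7 covers $\lambda\le\lambda_*$, which includes every exposure reached in training.

## 8 Related work

The model, Theorem 1 and Corollary 1 are due to Calvo (2026), whose proof is the only earlier one we know. We take several analytic ideas from that paper and rederive them above:

- the exposure clock and the convexity identity (5);
- the Wronskian in (7), the kernel (9), and the monotonicity of $D$ and $aD$;
- the reduction of the no-hit property to a constant-forcing barrier;
- the use of the largest output weight, together with a convexity baseline, to bound the freeze;
- the perturbation argument for Corollary 1.

The new step is the comparison with $\ell$ in Lemmas 1 and 5–7, which replaces both trajectory certificates. In Lemma 2, Jensen's inequality replaces the interval quadrature. The same characteristic bounds give the sign in Lemma 4. The Volterra equation for $r'$ removes the need for a separate analysis near time zero.

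The tangent kernel goes back to Jacot et al. (2018), and the population description of two-layer networks to Mei et al. (2018) and Chizat and Bach (2018), among others. The invariant $I$ is a balancedness law of the kind studied by Du et al. (2018). Gradient flows of quadratic networks with fixed output weights are analyzed by Sarao Mannelli et al. (2020), Ben Arous et al. (2025) and Martin et al. (2026). Ben Arous et al. also use monotone comparison, for a matrix Riccati flow. None of these results is used in our proof.

## 9 Conclusion

The no-hit theorem does not require accurate knowledge of individual trajectories. The main part of the barrier is monotone in the integrated output weight, so one lower bound on that weight is enough. Because the bound does not involve the hidden weight, the angular average can be computed exactly from the initial moments.

## A Arithmetic

The even derivatives in Lemma 6 are

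$$U^{(2j)}(-\eta)=9\cdot64^je^{-8\eta}+9^j\big(4-\tfrac53j+\tfrac52\eta\big)e^{-3\eta}-4^j(13+30j+30\eta)e^{2\eta},$$
$$V^{(2j)}(-\eta)=4\cdot16^je^{-4\eta}-(4+10j+5\eta)e^{\eta}.$$

We use $e^{-x}\ge1-x$, and $e^x\le1+1.1x$ for $0\le x\le0.128$. For $j=0,1$, dropping the positive term $\frac52\eta$ gives

$$U(-\eta)\ge-142.6\eta-66\eta^2,\qquad V(-\eta)\ge-25.4\eta-5.5\eta^2,$$
$$U''(-\eta)\ge425-5169.4\eta-264\eta^2,\qquad V''(-\eta)\ge50-276.4\eta-5.5\eta^2 .$$

Since $\eta\le0.064$, these imply the first two rows of the table. For $j\ge2$,

$$U^{(2j)}(-\eta)\ge4.39\cdot64^j-2j\,9^j-(18+35j)4^j,\qquad V^{(2j)}(-\eta)\ge2.9\cdot16^j-5-11j .$$

The right sides exceed $16000$ and $700$ at $j=2$, and they increase with $j$.

The only numerical values of transcendental functions used in the paper are

$$\operatorname{arsinh}2>1.443,\qquad e^{0.128}<1.14,\qquad e^{0.82}<2.3,\qquad e^{1.216}<3.6,$$
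$$e^{2.8672}>17.5,\qquad e^3>20,\qquad e^{3.33}>27.5,\qquad e^{3.59}>36 .$$
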